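# Small Fields for Caches in the Plane: Location-Aware Coding in Poisson Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file of $k$ symbols from $\mathbb F_q$ is stored at caches that form a homogeneous Poisson process in the plane, one symbol per cache. A client that can decode from its $k$ nearest caches pays the least possible cost under every measure that increases with distance. Random linear coding misses this goal with probability at least $1/q$. The location-aware codes that follow from known results need a field that grows with $k$. We construct a linear code that uses the cache locations and misses the goal with probability at most $Ce^{-c\sqrt q}$, for all $k$. Consequently, in a square with $n\ge k$ caches on average, a field of size $O(\log^2 n)$ suffices with high probability for all client locations at once. The constants are absolute but far from practical. We also determine, as $k\to\infty$, the cost of the best stationary uncoded allocation when the cost is a sum of powers of distances. For squared distances it exceeds the coded optimum by a factor of about $1.0077$, compared with $2$ for independent uncoded allocation.

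## I. Introduction

Suppose that a file is split into $k$ symbols and that each base station in the plane can store one symbol. A client must contact at least $k$ stations, and the best it can hope for is that the $k$ nearest ones suffice. We then say that the client is *served*.

Altman, Avrachenkov and Goseling [1] studied this model and showed that random linear coding outperforms random uncoded allocation. Their coded strategy does not serve every client, because $k$ random vectors in $\mathbb F_q^k$ are dependent with probability at least $1/q$. Subsequent work, such as [2], assumes this event away. An operator, however, knows where its base stations are. We ask how close to the optimum this knowledge can bring us.

The case of two symbols shows what might be possible. Two caches can be the two nearest to a client only if they are adjacent in the Delaunay graph, which is planar. By the four colour theorem, adjacent caches can be given different combinations from the list $M_1$, $M_2$, $M_1+M_2$, $M_1-M_2$. Thus $\mathbb F_3$ serves every client.

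For large $k$ the problem is different. A typical cache belongs to about $2k^2$ sets of $k$ nearest caches, and each of these sets must have a nonzero determinant. If $q$ is fixed, a cache cannot simply avoid the choices that spoil one of its determinants, since there are far too many.

Our main result is that, for Poisson caches, the field size needed for a given reliability nevertheless does not depend on $k$ and is only polylogarithmic in the inverse failure probability. A failure probability $\eta$ is reached with $q=O(\log^2(1/\eta))$, whereas random linear coding needs $q\ge1/\eta$. The construction starts from random linear coding and repairs it in a sweep across the plane. Each repair changes a number of determinants that grows with $k$, but it is made responsible for only a few of them.

We also revisit the comparison with uncoded allocation. For sums of powers of distances and large $k$, the best stationary uncoded allocation stays above the coded optimum by an explicit factor, which is the ratio of a moment of a hexagon to that of a disc.

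Random linear network coding was analyzed in [3]. The deterministic constructions in [4], [5] use a field at least as large as the number of receivers. From [5] we take the method of fixing variables one at a time while keeping symbolic determinants nonzero. In [6] it is shown that $O(k)$ colours suffice to give distinct colours to the points of any disc that contains $k$ points. Together with a Reed–Solomon code, this serves all clients with $q=O(k)$, which is the best earlier bound known to us. That route does not extend to $q\le k$, where an MDS code has length at most $k+1$ [7].

Decoding from the $k$ nearest nodes is also studied in [8], [9], for weighted graphs in which requests come only from the storage nodes. Independent and spatially correlated uncoded placement in Poisson networks is treated in [10], [11]. Our use of row operations indexed by crossings of curves was suggested by the parametrizations of totally positive matrices in [12]. The lower bound for uncoded allocation applies the moment theorem of Fejes Tóth [13].

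Section II contains the model and Section III the results. Section IV compares the strategies and Section V discusses what remains open. The proofs are in the appendices.

## II. Model and problem statement

### A. System

The caches form an infinite, locally finite set $\Phi\subset\mathbb R^2$ with no three points on a line and no four on a circle. We consider both fixed placements and a homogeneous Poisson process (HPP). By rescaling, the HPP has intensity $1$. The file is $M\in\mathbb F_q^k$.

For a location $z$, let $S(z)$ be the set of its $k$ nearest caches, with ties broken lexicographically. Let $\rho(z)$ be the distance to the $k$-th nearest cache. The function $\rho$ is 1-Lipschitz. For the HPP its typical value is
$$r=\sqrt{k/\pi}.$$

A *disc set* is the intersection of the set of caches with a disc. By general position, every $S(z)$ is a disc set. We use the following consequence of Lee's count of the regions in higher-order Voronoi diagrams [14]:
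$$N\text{ points in general position have at most }2jN\text{ disc sets of size }j\ge1. \tag{1}$$

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### B. Strategies

An allocation may be random and may depend on $\Phi$. It is *stationary* if the joint law of the caches and their contents is invariant under translations.

*1) Uncoded:* Each cache stores one of $M_1,\dots,M_k$.

*2) Linear:* Cache $x$ has a vector $v_x\in\mathbb F_q^k$ and stores $v_x\cdot M$. Location $z$ is *served* if $(v_x)_{x\in S(z)}$ is a basis. In random linear coding $v_x=g_x$, where the $g_x$ are independent and uniform.

Our strategy modifies random linear coding. Each cache is marked as a *host* or a *donor*. In the Poisson case the marks are independent fair coin flips. For donors $d$ and hosts $p$ we put
$$v_d=g_d,\qquad v_p=g_p+\sum_d t_{pd}\,g_d, \tag{2}$$
where the sum is over certain nearby donors. The work lies in choosing the coefficients $t_{pd}\in\mathbb F_q$.

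### C. Performance measures

As in [1], a client visits caches in order of distance and downloads the symbols that are independent of those it already has. If it downloads from distances $\delta_1,\dots,\delta_k$, it pays $G(\delta_1,\dots,\delta_k)$, where $G$ is increasing and $0\le G\le G_{\max}$. A client that cannot decode pays $G_{\max}$. Let $G_{\min}$ be the expected cost of using the $k$ nearest caches. No allocation has a smaller expected cost.

We also consider the unbounded cost $\bar W=\sum_i\delta_i^a$ with $a>0$, which models waiting time or energy. By [1, Corollary 1], its expectation for the $k$ nearest caches of the HPP is
$$\bar W^c_{\min}=\frac{\Gamma(k+1+a/2)}{(1+a/2)\,\pi^{a/2}\,\Gamma(k)}. \tag{3}$$

## III. Results

### A. General cost measures

Changing the distribution of the vectors does little if the locations are ignored. Let $k\ge2$, and let the vectors be i.i.d. and independent of $\Phi$. Condition on the vectors of the $k-2$ nearest caches. If these are independent, the next two have i.i.d. images in a two-dimensional quotient, which is a union of $q+1$ lines. Hence the client is not served with probability at least $1/(q+1)$.

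With the locations, the dependence on $q$ is very different.

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds. Let the caches form an HPP of intensity 1. For every $k\ge1$ and every prime power $q$ there is a stationary linear allocation over $\mathbb F_q$ such that*

*(a) for every location $z$,*
$$P(z\text{ is not served})\le Ce^{-c\sqrt q};$$

*(b) for every square $Q$ of area $n\ge1$,*
$$P(\text{some location in }Q\text{ is not served})\le Cnk\,e^{-c\sqrt q}.$$

The proof is in Appendix A. Since a served client pays the least possible cost, part (a) gives the following.

**Corollary 1.** *For this allocation and every bounded increasing cost $G$,*
$$G_{\min}\le \mathbb E[G]\le G_{\min}+C\,G_{\max}\,e^{-c\sqrt q}.$$

The corresponding error term in [1, Theorem 2] is $G_{\max}(1-(1-1/q)^k)$. Part (b) gives exact optimality throughout a region.

**Corollary 2.** *There is an absolute constant $C'$ such that, if $n\ge\max\{k,2\}$ and $q\ge C'\log^2n$, then with probability at least $1-1/n$ this allocation serves every location in a given square of area $n$.*

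### B. Arbitrary placements

Theorem 1 follows from a result for fixed placements. That result applies to locations around which the caches are spread evenly. Put
$$\varepsilon=10^{-4},\qquad \mathbf n_H=(\sqrt3/2,\,1/2),\qquad \mathbf n_D=(0,1).$$
Let $L\ge1$ and $h=L/r$. The *offset* of a point $x$ from $z$ is $|x-z|-\rho(z)$. We call $z$ *$L$-regular* if the following hold.

- **(R1)** $|\rho(z)-r|\le\varepsilon r$.
- **(R2)** $|\rho(y)-\rho(z)|\le\varepsilon|y-z|+h$ whenever $|y-z|\le3r$.
- **(R3)** For every $\sigma\in[h,2r]$, at most $r\sigma/\varepsilon$ caches have offset in $[-\sigma,\sigma]$.
- **(R4)** For every $\sigma\in[h,\varepsilon r]$, at least $\varepsilon^2r\sigma$ hosts $p$ have offset in $[-\sigma,0)$ and $p-z$ within angle $\varepsilon$ of $\mathbf n_H$. Likewise, at least $\varepsilon^2r\sigma$ donors $d$ have offset in $(0,\sigma]$ and $d-z$ within angle $\varepsilon$ of $\mathbf n_D$.

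**Theorem 2.** *There are absolute constants $c_0\in(0,\varepsilon/\pi]$ and $q_0$ such that the following holds. Let $q\ge q_0$ and $1\le L\le c_0\min\{k,\sqrt q\}$. Fix a placement, its marking, and a bounded set $Z$ of $L$-regular locations. Then the caches within distance $3r$ of $Z$ have a random allocation of the form (2) under which each $z\in Z$ is served with probability at least $1-e^{-L}$.*

The proof is in Appendix B, and its idea is as follows. The coefficient $t_{pd}$ affects a client only if $p$ is among its $k$ nearest caches and $d$ is not. Such clients lie in a crescent. We use only pairs whose crescent has a tip at its left end, and we fix the coefficients in the left-to-right order of these tips.

A coefficient protects only the clients close to its tip. They have $O(L^2)$ different sets of nearest caches, whatever the value of $k$, so at least half of the field remains available. The coefficient is drawn at random from the available values. This remaining randomness ensures that a client can still be repaired when the sweep reaches it.

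### C. Waiting time

Let $\bar W^p_{\mathrm{opt}}$ be the infimum of $\mathbb E[\bar W]$ over all stationary uncoded allocations. Let $\kappa_a=\int_H|x|^a\,dx$, where $H$ is a regular hexagon of unit area centred at the origin.

**Theorem 3.** *Let the caches form an HPP of intensity 1 and let $a>0$. Then $\bar W^p_{\mathrm{opt}}\ge\kappa_ak^{1+a/2}$ for every $k$, and*
$$\lim_{k\to\infty}\frac{\bar W^p_{\mathrm{opt}}}{\bar W^c_{\min}}=\Big(1+\frac a2\Big)\pi^{a/2}\kappa_a .$$

The proof is in Appendix C. The limit is the $a$-th moment of a hexagon divided by that of a disc of equal area, so it is greater than one.

## IV. Evaluation

The coded strategies compare as follows for the HPP.

| Strategy | Restriction on $q$ | Probability that a client is not served |
|---|---|---|
| Random linear coding [1] | none | at least $1/q$ |
| Colouring [6] with a Reed–Solomon code | at least of order $k$ | $0$ |
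| Theorem 1 | none | at most $Ce^{-c\sqrt q}$ |

Theorem 1 is therefore of interest when $k$ is large compared with $q$. We have not optimized its constants. The improvement is asymptotic in $q$, and we claim none at a particular value such as $q=2^8$.

For the limiting benefit of coding, direct integration gives $\kappa_2=5/(18\sqrt3)$ and $\kappa_4=14/405$.

| $a$ | Over independent uncoded allocation [1] | Over the best stationary uncoded allocation |
|---|---|---|
| 2 | 2 | $5\pi/(9\sqrt3)\approx1.0077$ |
| 4 | 6 | $14\pi^2/135\approx1.0235$ |

For these exponents and large $k$, most of the benefit found in [1] can also be obtained by coordination. The remainder requires coding.

## V. Discussion

For Poisson caches, knowledge of the locations reduces the failure probability of linear coding from order $1/q$ to at most $Ce^{-c\sqrt q}$, uniformly in $k$. We have not shown that this rate is optimal, and Theorem 2 says nothing about irregular locations. In particular, we do not know whether one fixed field can serve all clients for every planar placement and every $k$. For $k=2$ the four colour theorem gives such a field. It would also be useful to have a distributed version of the sweep with practical constants.

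## Appendix A: Proof of Theorem 1

We use Theorem 2 and two lemmas. The first covers small $k$.

**Lemma 1.** *If $q\ge2k^2$, every finite set of caches in general position has a linear allocation in which all disc sets of size $k$ are bases.*

*Proof.* We use induction on the number $N$ of caches. For $N\le k$ take independent vectors. For $N>k$, (1) shows that some cache $x$ lies in at most $2k^2$ disc sets of size $k$. Allocate vectors to the other caches by induction.

If $S\ni x$ is one of these sets, then $S\setminus\{x\}$ is a disc set of the other caches. By perturbing and enlarging the disc, it extends to one of size $k$. Its vectors therefore span a hyperplane. We obtain at most $q$ hyperplanes, which cover at most $q(q^{k-1}-1)+1<q^k$ vectors. Choose $v_x$ outside them. ∎

**Lemma 2.** *Let $1\le L\le c_0k$. In the marked HPP, with probability at least $1-Ce^{-cL}$, every $z$ with $|z|\le h/100$ is $L$-regular.*

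*Proof.* The assumptions give $h\le\varepsilon r$ and $k\ge1/\varepsilon$. Moving from $0$ to such a $z$ changes $\rho$ by at most $h/100$ and every offset by at most $h/50$. It changes the direction of a point at distance at least $r/2$ by less than $\varepsilon/2$.

*(R1).* The variable $\pi\rho(0)^2$ has the Gamma distribution with shape $k$. Hence $|\rho(0)-r|\le\varepsilon r/2$ except with probability $Ce^{-ck}$. This gives (R1).

*(R3) and (R4).* Condition on such a value of $\rho(0)$. There are $k-1$ independent uniform caches inside the circle of radius $\rho(0)$, one cache on it, and an independent Poisson process outside. The density inside is within one percent of $1$. Let $s$ range over the numbers $2^ih$, $i\ge0$.

For $s\le8r$, the expected number of caches off the circle with offset from $0$ in $[-s,s]$ is at most $40rs$. By the Chernoff bound, this ring contains at most $100rs$ caches, except with probability $Ce^{-crs}$.

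For $s\le\varepsilon r$, consider the hosts with offset from $0$ in $[-s/2,-s/4]$ and direction within angle $\varepsilon/2$ of $\mathbf n_H$. Their expected number is at least $\varepsilon rs/10$. Hence there are at least $\varepsilon rs/20$ of them, except with probability $Ce^{-crs}$. The same holds for donors with offset in $[s/4,s/2]$ and direction within angle $\varepsilon/2$ of $\mathbf n_D$.

Since $rs=2^iL$, the exceptional probabilities sum to at most $Ce^{-cL}$. We obtain (R3) by taking $s\in[2\sigma,4\sigma)$, and (R4) by taking $s\in(\sigma/2,\sigma]$.

*(R2).* Put $\eta=\varepsilon/4$. We claim that fixed points $x,y$ at distance $\ell\le8r$ satisfy
$$P\big(\rho(y)>\rho(x)+\eta\ell\big)\le Ce^{-cr\ell}. \tag{4}$$
Except with probability $Ce^{-ck}$, which (4) can absorb, the value $\rho=\rho(x)$ satisfies $r/2\le\rho\le2r$ and $k/(\pi\rho^2)\le1+\eta$. Condition on it. Let $U$ be the closed disc with centre $x$ and radius $\rho$, and let $U'$ be the closed disc with centre $y$ and radius $\rho+\eta\ell$. The area $A$ of $U\setminus U'$ is at most $2\rho\ell$. The area of $U'\setminus U$ is at least $A+6\eta\rho\ell$.

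The event in (4) implies that $U'\setminus U$ has fewer caches than $U\setminus U'$. Discounting the cache on the boundary of $U$, a Poisson variable of mean at least $A+6\eta\rho\ell$ is then at most a binomial variable of mean at most $A+2\eta\rho\ell$. Chernoff bounds at the threshold $A+4\eta\rho\ell$ prove (4).

For each $s=2^ih/2\le4r$, take an $(\varepsilon s/2)$-net of the annulus $s\le|y|\le2s$, consisting of at most $C$ points of the annulus. Apply (4) in both directions and sum over $s$. Except with probability $Ce^{-cL}$, every net point satisfies $|\rho(y)-\rho(0)|\le\varepsilon s/2$. The Lipschitz property then gives
$$|\rho(y)-\rho(0)|\le\varepsilon|y|+h/2\qquad\text{for }|y|\le4r.$$
This implies (R2) for all $|z|\le h/100$. ∎

*Proof of Theorem 1.* Put $L=c_0\sqrt q/2$. By increasing $C$ we may assume that $q\ge q_0$ and $L\ge1$. Tile the plane with squares of side $e^q\sqrt k$, using an independent uniform shift. Allocate each tile separately, as follows.

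- If $k<\sqrt q/2$, apply Lemma 1 to the caches in the tile.
- Otherwise apply Theorem 2, where $Z$ is the set of $L$-regular locations in the tile at distance more than $3r$ from its boundary. Give the remaining caches uniform vectors.

Using the same rule in every tile, in coordinates relative to its corner, makes the allocation stationary.

Fix a disc $U$ of radius $1/(100\sqrt k)$, which is at most $h/100$. We show that
$$P(\text{some location in }U\text{ is not served})\le Ce^{-c\sqrt q}. \tag{5}$$
The concentric disc of radius $3r+\sqrt q+2$ lies in a single tile, except with probability $C\sqrt q\,e^{-q}$. Suppose that it does.

If $k<\sqrt q/2$, the centre of $U$ has $\rho\le\sqrt q$ except with probability $Ce^{-cq}$. All sets $S(z)$ with $z\in U$ then lie in the tile, and they are bases by Lemma 1.

Otherwise Lemma 2 gives $U\subset Z$, except with probability $Ce^{-cL}$. In that case there are at most $q/2$ different sets $S(z)$ with $z\in U$, by Lemma 5 below. By Theorem 2, all of them are bases except with probability $qe^{-L}$. This proves (5).

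Part (a) follows from (5). Part (b) follows because $Q$ can be covered by $Cnk$ such discs. ∎

## Appendix B: Proof of Theorem 2

Put
$$\alpha=14/\varepsilon,\qquad\beta=\varepsilon^3/3,\qquad K=8\alpha/\beta,\qquad c_0=\frac{\varepsilon}{1000K}.$$
Choose $q_0$ such that $q_0^{\beta/(8K)}\ge e\cdot6^{\alpha}$. Note that $h\le c_0\pi r\le\varepsilon r$.

Define scales $\sigma_j=3rK^{j-J}$ for $j=0,\dots,J$, where $J$ is determined by $8h\le\sigma_0<8Kh$. Write $m_j=r\sigma_j$, so that $8L\le m_0<8KL$. The coordinates of a point $y$ are denoted by $y_1,y_2$.

### A. Links

A host $p$ and a donor $d$ form a *link* if some point $y$ satisfies
$$|p-y|=|d-y|=\rho(y),\qquad|p-y-r\mathbf n_H|\le\frac r{50},\qquad|d-y-r\mathbf n_D|\le\frac r{50}. \tag{6}$$
These points $y$ form a compact set. The *tip* of the link is one with the largest first coordinate, and that coordinate is the *time* of the link.

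A link $(p,d)$ is *relevant* to $z$ if $p\in S(z)$ and $d\notin S(z)$. Let $\Pi(z,\sigma)$ be the set of relevant links with time at least $z_1-\sigma$.

**Lemma 3.** *Let $z$ be $L$-regular. Every relevant link belongs to $\Pi(z,3r)$ and has both ends within distance $3r$ of $z$. For $\sigma\ge h$, the links in $\Pi(z,\sigma)$ have their tips within distance $7\sigma$ of $z$ and involve at most $\alpha r\sigma$ caches.*

*Proof.* Let $(p,d)$ be relevant with tip $y$, and put $w=z-y$. By (R1) and (6),
$$|p-z|\le(1+\varepsilon)r,\qquad|p-y|\le1.02r,\qquad|p-d|\le1.04r.$$
Hence $|w|\le3r$ and $|d-z|\le3r$, which proves the first assertion. Also, both ends have offset in $[-2r,2r]$.

The unit vector $\mathbf n=(p-y)/|p-y|$ is within $1/25$ of $\mathbf n_H$, and
$$\rho(z)\ge|p-z|\ge\mathbf n\cdot(p-z)=\rho(y)-\mathbf n\cdot w.$$
With (R2) this gives $\mathbf n_H\cdot w\ge-|w|/10-h$. Next,
$$2(p-d)\cdot w=|z-d|^2-|z-p|^2\ge0,$$
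so (6) gives $(\mathbf n_H-\mathbf n_D)\cdot w\ge-|w|/10$. Since $\mathbf n_H-\mathbf n_D=(\sqrt3/2,-1/2)$, the two inequalities imply
$$|w_2|\le\sqrt3\,w_1+|w|/5+2h.$$
Using $|w|\le|w_1|+|w_2|$, we obtain
$$|w|\le4\max\{w_1,0\}+3h.$$

If the link is in $\Pi(z,\sigma)$, then $w_1\le\sigma$ and so $|w|\le7\sigma$. Both ends have offset $0$ from $y$. Their offsets from $z$ therefore have absolute value at most $\min\{14\sigma,2r\}$. Now apply (R3). ∎

**Lemma 4.** *Let $z$ be $L$-regular and $8h\le\sigma\le3r$. There are a set $P$ of hosts and a set $D$ of donors, each of size at least $\beta r\sigma$, such that $P\times D\subset\Pi(z,\sigma)$.*

*Proof.* Let $s=\min\{\sigma/8,\varepsilon r\}$, and let $P$ and $D$ be the sets given by (R4) at scale $s$. Their sizes are at least $\varepsilon^2rs\ge\beta r\sigma$.

Take $p\in P$ and $d\in D$. Then $p\in S(z)$ and $d\notin S(z)$. Moreover, $p-z$ and $d-z$ are within $3\varepsilon r$ of $r\mathbf n_H$ and $r\mathbf n_D$, respectively. Consider $y=z+w$, where $w$ lies in the parallelogram
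$$|\mathbf n_H\cdot w|\le4s,\qquad|\mathbf n_D\cdot w|\le4s.$$
On this parallelogram $|w|\le8s\le8\varepsilon r$, so the two inequalities in (6) hold. The gradient of $y\mapsto|p-y|$ is within $22\varepsilon$ of $-\mathbf n_H$. Hence (R2) gives
$$\big|\,|p-y|-\rho(y)+\mathbf n_H\cdot w\,\big|\le s+22\varepsilon|w|+\varepsilon|w|+h<3s.$$
The same bound holds for $d$ and $\mathbf n_D$.

Thus $|p-y|-\rho(y)$ has opposite signs on the two sides $\mathbf n_H\cdot w=\pm4s$, and $|d-y|-\rho(y)$ has opposite signs on the other two sides. By the Poincaré–Miranda theorem, these continuous functions have a common zero. So $(p,d)$ is a link, and its time is at least $z_1-8s\ge z_1-\sigma$. ∎

**Lemma 5.** *If $z$ is $L$-regular, there are at most $q/2$ different sets $S(z')$ with $|z'-z|\le14\sigma_0$.*

*Proof.* Each such set contains all caches whose offset from $z$ is below $-28\sigma_0$, and none whose offset is above $28\sigma_0$. Since $28\sigma_0\le2r$, (R3) bounds the number $N\ge1$ of remaining caches by
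$$N\le28m_0/\varepsilon\le224KL/\varepsilon\le\sqrt q/4.$$
The sets $S(z')$ meet these caches in disc sets of one fixed size. By (1), there are at most $2N^2\le q/2$ possibilities. ∎

### B. The sweep

Draw the vectors $g_x$ independently and uniformly. In (2), use only the finitely many links that are relevant to some $z\in Z$, and treat their coefficients as indeterminates.

For $S=S(z)$ with $z\in Z$, let $f_S$ be the determinant of $(v_x)_{x\in S}$. It has degree at most one in each indeterminate. It depends only on the links relevant to $z$, since a term $t_{pd}g_d$ with $d\in S$ can be removed by a row operation.

We say that a link *protects* $S$ if it belongs to $\Pi(z,\sigma_0)$ for some $z\in Z$ with $S(z)=S$. By Lemma 3, all such $z$ are within distance $7\sigma_0$ of the tip. By Lemma 5, a link therefore protects at most $q/2$ sets.

Process the links in order of increasing time, breaking ties by a fixed rule. A value is *forbidden* for the current coefficient if substituting it turns $f_S$ from a nonzero polynomial into the zero polynomial, for some $S$ that the link protects. Each $S$ forbids at most one value. Choose the coefficient uniformly from the values that are not forbidden, and substitute it everywhere.

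Given the past, every value has probability at most $2/q$. We use this in the following form.

**(U)** *Condition on the history up to some step. Fix $R$ affine equations in disjoint sets of coefficients that have not yet been chosen, each with a nonzero linear part. All of them end up satisfied with probability at most $(2/q)^R$.*

Indeed, in each equation the last coefficient that occurs with a nonzero multiplier must take one value, which is determined by the past.

### C. From large scales to small scales

Fix $z\in Z$ and put $S=S(z)$. Let $\Pi_j=\Pi(z,\sigma_j)$, let $V_j$ be the set of ends of these links, and put $e_j=\beta m_j/8$. By Lemma 3, $\Pi_J$ contains all relevant links, and
$$|V_j|\le\alpha m_j,\qquad|V_{j-1}|\le e_j\quad(j\ge1). \tag{7}$$
The relevant links outside $\Pi_j$ are processed before those in $\Pi_j$.

For $x\in S\cup V_J$, let $v^j_x$ be the vector (2) computed with only the links in $\Pi_J\setminus\Pi_j$. Thus $v^J_x=g_x$, and $v^j_d=g_d$ for every donor $d$. Call a set $T$ *$j$-close* if $T\triangle S\subset V_j$. Let $E_j$ be the event that, for every $j$-close $T$, the family $(v^j_x)_{x\in T}$

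- is independent if $|T|\le k-e_j$, and
- spans $\mathbb F_q^k$ if $|T|\ge k+e_j$.

A uniform family of $k-b$ vectors is dependent with probability at most $q^{-b}$. A uniform family of $k+b$ vectors fails to span with probability at most $q^{-b}$. Therefore
$$P(E_J^c)\le2^{\alpha m_J}q^{-e_J}\le e^{-m_J}. \tag{8}$$

**Lemma 6.** *For $1\le j\le J$ we have $P(E_j\cap E_{j-1}^c)\le e^{-m_j}$.*

*Proof.* Condition on the history just before the first link of $\Pi_j$ is processed. This determines the vectors $v^j_x$. Assume that $E_j$ holds.

Take the sets of Lemma 4 at scale $\sigma_j$ and delete the elements of $V_{j-1}$. By (7), this leaves sets $P$ and $D$, disjoint from $V_{j-1}$, with
$$|P|,|D|\ge7e_j,\qquad P\times D\subset\Pi_j\setminus\Pi_{j-1}.$$

Fix a $(j-1)$-close set $T$ of size $k\pm b$, where $b\ge e_{j-1}$. Then $P\subset T$, $D\cap T=\emptyset$, and $b\le e_j$ by (7). Let $\Lambda$ be the set of links $(p,d)\in\Pi_j\setminus\Pi_{j-1}$ with $p\in T$ and $d\notin T$. It contains $P\times D$. By row operations, $(v^{j-1}_x)_{x\in T}$ has the same rank as the family
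$$v'_x=v^j_x+\sum_{d:(x,d)\in\Lambda}t_{xd}\,g_d,\qquad x\in T.$$
We show that this family fails to have full rank with probability at most $3^{|V_j|}q^{-b}$. Every set to which we apply $E_j$ differs from $T$ only inside $V_j$, and so is $j$-close.

*Case $|T|=k+b$.* For a nonzero $u\in\mathbb F_q^k$, put
$$R(u)=\{p:\ g_d\cdot u\ne0\text{ for some }(p,d)\in\Lambda\}.$$
Call $u$ a *candidate* if $v^j_x\cdot u=0$ for all $x\in T\setminus R(u)$. Only a candidate can be orthogonal to all $v'_x$. By (U), applied to the equations $v'_p\cdot u=0$ for $p\in R(u)$, this happens with probability at most $(2/q)^{|R(u)|}$. We count the candidates with $R(u)=R$.

Suppose that $|R|<2e_j$. Then $P\not\subset R$, so $g_d\cdot u=0$ for every $d\in D$. Thus $u$ is orthogonal to the vectors $v^j_x$ on $(T\setminus R)\cup D$. This set has size at least $k+e_j$, so its vectors span by $E_j$. There is no candidate.

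Suppose that $|R|\ge2e_j$. Then $|T\setminus R|\le k-e_j$, so the vectors on $T\setminus R$ are independent by $E_j$. There are at most $q^{|R|-b}$ candidates.

The probability that the $v'_x$ do not span is therefore at most
$$\sum_{R\subset V_j}q^{|R|-b}(2/q)^{|R|}=3^{|V_j|}q^{-b}. \tag{9}$$

*Case $|T|=k-b$.* For a nonzero $\xi\in\mathbb F_q^T$, put
$$R(\xi)=\{d:\ \xi_p\ne0\text{ for some }(p,d)\in\Lambda\}.$$
If $\sum_x\xi_xv'_x=0$, then
$$\sum_{x\in T}\xi_xv^j_x+\sum_{d\in R(\xi)}\mu_dv^j_d=0, \tag{10}$$
where
$$\mu_d=\sum_{p:(p,d)\in\Lambda}\xi_pt_{pd},\qquad d\in R(\xi). \tag{11}$$
Call $(\xi,\mu)$ a *candidate* if $\xi\ne0$ and (10) holds. By (U), a fixed candidate satisfies (11) with probability at most $(2/q)^{|R(\xi)|}$. We count the candidates with $R(\xi)=R$.

Suppose that $|R|<2e_j$. Then $D\not\subset R$, so $\xi$ vanishes on $P$. Thus (10) is a nontrivial dependency on $(T\setminus P)\cup R$, a set of size at most $k-e_j$. By $E_j$, there is no candidate.

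Suppose that $|R|\ge2e_j$. Then $|T\cup R|\ge k+e_j$, so the vectors on $T\cup R$ span by $E_j$. They have exactly $q^{|T|+|R|-k}=q^{|R|-b}$ linear relations. Summing over $R$ gives (9) again.

There are at most $2^{|V_j|}$ choices of $T$. By the choice of $q_0$, the conditional probability of $E_{j-1}^c$ is at most
$$6^{\alpha m_j}q^{-e_{j-1}}=\big(6^{\alpha}q^{-\beta/(8K)}\big)^{m_j}\le e^{-m_j}.\qquad∎$$

### D. The last scale

By (8) and Lemma 6,
$$P(E_0^c)\le e^{-m_J}+\sum_{j=1}^Je^{-m_j}\le2e^{-8L}\le e^{-L}.$$
It remains to show that $z$ is served on $E_0$.

Just before the first link of $\Pi_0$ is processed, $f_S$ is the determinant with rows
$$v^0_x+\sum_{d:(x,d)\in\Pi_0}t_{xd}\,g_d,\qquad x\in S,$$
in which the displayed coefficients are still indeterminates. Lemma 4 gives $P\times D\subset\Pi_0$ with $|P|,|D|\ge8e_0$. On $E_0$, the vectors $v^0_x$ on $S\setminus P$ are independent, and those on $S\cup D$ span. Hence there is a basis indexed by $(S\setminus P')\cup D'$, where $P'\subset P$, $D'\subset D$ and $|P'|=|D'|$.

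Choose a bijection $p\mapsto d(p)$ from $P'$ to $D'$. The coefficient of $\prod_{p\in P'}t_{p\,d(p)}$ in $f_S$ is, up to sign, the determinant of this basis. So $f_S$ is a nonzero polynomial at this moment.

Every link in $\Pi_0$ protects $S$, and no other remaining link affects $f_S$. Hence $f_S$ is still nonzero when all coefficients have been chosen, and $z$ is served. ∎

## Appendix C: Proof of Theorem 3

Let $\Phi_i$ be the set of caches that store $M_i$. The cost at the origin is $\sum_i\operatorname{dist}(0,\Phi_i)^a$. By (3), it suffices to prove the stated lower bound and a matching asymptotic upper bound.

### A. Lower bound

The moment theorem of Fejes Tóth [13], applied to the function $x^a$, states that every set $X$ of $N$ points in a square $Q$ satisfies
$$\frac1{|Q|}\int_Q\operatorname{dist}(z,X)^a\,dz\ge\kappa_a\Big(\frac{|Q|}N\Big)^{a/2}.$$

Consider a stationary allocation with finite expected cost. Let $Q$ have side $\ell$, and fix $\eta>0$. Add to $\Phi_i\cap Q$ a total of $\lceil4\ell/\eta\rceil$ equally spaced points on the boundary of $Q$. The resulting set $X_i$ satisfies $\operatorname{dist}(z,X_i)\le\operatorname{dist}(z,\Phi_i)+\eta$ for $z\in Q$.

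Apply the moment theorem to each $X_i$ and take expectations. Stationarity and Jensen's inequality, applied over both $i$ and the randomness, give
$$\sum_{i=1}^k\mathbb E\big[(\operatorname{dist}(0,\Phi_i)+\eta)^a\big]\ge k\kappa_a\left(\frac{\ell^2}{\ell^2/k+\lceil4\ell/\eta\rceil}\right)^{a/2}.$$
Letting $\ell\to\infty$ and then $\eta\to0$ yields $\bar W^p_{\mathrm{opt}}\ge\kappa_ak^{1+a/2}$.

### B. Upper bound

Divide all distances by $\sqrt k$, so that the intensity is $k$. Fix $\eta\in(0,1/4)$ and a positive integer $m$. Put each cache in a reserve independently with probability $\eta$, and give each reserve cache a uniformly random symbol. The reserve caches that store $M_i$ form an HPP of intensity $\eta$, independent of the non-reserve caches.

Let $\mathcal L$ be a triangular lattice whose Voronoi cells have area $1/(1-2\eta)$. Tile the plane with the Voronoi cells of $\mathcal L/m$, shifted uniformly over a fundamental domain of $\mathcal L$. The cells fall into $m^2$ classes, and the centres in each class form a translate of $\mathcal L$.

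Divide the symbols into $m^2$ groups of size at most $\lceil k/m^2\rceil$, one group for each class. A cell is *full* if it contains at least $\lceil k/m^2\rceil$ non-reserve caches. In a full cell, store every symbol of its group at least once, using randomly chosen non-reserve caches. Give all remaining caches uniformly random symbols. This allocation is stationary.

The number of non-reserve caches in a cell is Poisson with mean $(1-\eta)k/((1-2\eta)m^2)$. Hence a cell is full with probability tending to one as $k\to\infty$.

For symbol $i$, consider the cell of its class whose centre $Y$ is nearest to the origin. The point $Y$ is uniform in a centred regular hexagon of area $1/(1-2\eta)$. If this cell is full, then $\operatorname{dist}(0,\Phi_i)\le|Y|+1/m$. Otherwise we use the reserve. Thus, uniformly in $i$,
$$\mathbb E\big[\operatorname{dist}(0,\Phi_i)^a\big]\le\mathbb E\big[(|Y|+1/m)^a\big]+o(1)\,\Gamma(1+a/2)(\pi\eta)^{-a/2}.$$

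Let $k\to\infty$, then $m\to\infty$, and then $\eta\to0$. Returning to the original units gives
$$\limsup_{k\to\infty}\frac{\bar W^p_{\mathrm{opt}}}{k^{1+a/2}}\le\kappa_a.\qquad∎$$
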